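\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Sharp total variation bounds for drift estimation in nonlinear reflected stochastic differential equations with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximum likelihood estimator of $p$ drift parameters of a diffusion with two reflecting barriers, observed continuously up to time $T$. Han and Zhang proved asymptotic normality for $p=1$ and a Lipschitz drift. We allow arbitrary square integrable drift functions and bound the total variation distance to the normal law for all $p$ and $T$. The bound has order $\sqrt{p/T}$ when the error is normalized by the Fisher information, and order $\log(2p)/\sqrt{T}$ when it is normalized by the observed information. Both orders are optimal in the worst case. In particular, the chi-squared approximation of the likelihood ratio remains valid with $\exp(o(\sqrt{T}))$ parameters, without any smoothness or sparsity condition.
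\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $W$ be a standard real Brownian motion on a filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\}_{t\ge0},\PP)$. We observe a path $\{X_t\}_{0\le t\le T}$ of the reflected stochastic differential equation (SDE)
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\dd X_t=\theta^\top f(X_t)\dd t+\sigma\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x_0\in[l,u].
\end{aligned}
\right.
\end{equation}
The finite barriers $l<u$, the constant $\sigma>0$ and the function $f=(f_1,\dots,f_p)^\top$ are known, and $\theta\in\RR^p$ is to be estimated. The continuous nondecreasing processes $L$ and $R$ start from zero, keep $X$ in $[l,u]$, and grow only on $\{X=l\}$ and $\{X=u\}$, respectively. Such equations describe queues, storage systems and regulated prices; see \cite{Harrison}.

For the reflected Ornstein--Uhlenbeck process, the maximum likelihood estimator (MLE) is studied in \cite{Bo}, a sequential version in \cite{Lee}, and moderate deviations in \cite{Jiang}. For Eq.~(\ref{model}) with $p=1$ and Lipschitz $f$, Han and Zhang \cite{HZ} obtain consistency and asymptotic normality of the MLE and the least squares estimator (LSE), without a bound on the error of the normal approximation. A trajectory fitting estimator is treated in \cite{ZS}. For ergodic diffusions without reflection, the theory in fixed dimension is classical \cite{Kut}, and Edgeworth expansions are available for smooth coefficients \cite{Yoshida,KY}. Infinite-dimensional results include Donsker theorems \cite{VZ} and asymptotic equivalence over smoothness classes \cite{DR}. These do not bound the distance between the law of a high-dimensional MLE and a normal law. In the classical theory for exponential families, such approximations require the dimension to be smaller than a power of the sample size \cite{Portnoy}.

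We determine the worst-case accuracy of the normal approximation in Eq.~(\ref{model}), jointly in $p$ and $T$. With the deterministic normalization of \cite{HZ}, it holds uniformly in $f$ exactly when $p=o(T)$. With the observed information, it holds uniformly exactly when $\log p=o(\sqrt T)$. We know of no earlier result of this kind for diffusions, with or without reflection.

Several ideas in the proofs come from earlier work. The likelihood is written in terms of local time in \cite{PSZ}. Ray--Knight theorems at a fixed time are due to Leuridan \cite{Leuridan}. Random rotations of Gaussian noise and their Jacobians are studied in \cite{UZ}. Our entropy bound is a version of that of Birman and Solomyak \cite{BS}. The example giving the logarithmic lower bound was suggested by the study in \cite{AJPR} of kernels of the form $b(\max(x,y))$. The main new step is to estimate the Jacobian of a random rotation scale by scale, in such a way that only about $\log p$ scales contribute.

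Section~\ref{sec2} fixes the assumptions and notation. The results are stated in Section~\ref{sec3} and proved in Section~\ref{sec4}. Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line. We write $|\cdot|$ for Euclidean and $L^2$ norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_{\HS}$ for Hilbert--Schmidt norms, and $\cN_p$ for a standard normal vector in $\RR^p$. The total variation distance is
\[
\tv(A,A')=\sup_B|\PP(A\in B)-\PP(A'\in B)|.
\]
On a Polish space it equals the supremum of $\EE\Phi(A)-\EE\Phi(A')$ over continuous $\Phi$ with values in $[0,1]$. Hence it is lower semicontinuous under weak convergence.

The true parameter $\theta_0\in\RR^p$ is arbitrary. We make two assumptions.
\begin{enumerate}[i.]
\item $f_1,\dots,f_p\in L^2([l,u])$.
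\item $f_1,\dots,f_p$ are linearly independent in $L^2([l,u])$.
\end{enumerate}

For reflected Brownian motion, $\sup_x\EE_x\int_0^t|f(X_r)|^2\dd r=O(\sqrt t)$ as $t\to0$. By Khasminskii's lemma, this additive functional has all exponential moments. Girsanov's theorem therefore gives a weak solution of Eq.~(\ref{model}) for each $\theta$, with law $\PP^\theta$. The next lemma is the ergodic theorem for scalar diffusions with finite speed measure \cite[Section 6.8]{IM}.

\begin{lem}\label{lemE}
Under condition i, $X$ has the invariant probability density
\[
\pi(x)=\mathrm{const}\cdot\exp\Big(\frac{2}{\sigma^2}\int_l^x\theta_0^\top f(y)\dd y\Big),
\]
and $T^{-1}\int_0^Tb(X_t)\dd t\to\int_l^ub\pi\,\dd x$ almost surely for every $b\in L^1([l,u])$.
\end{lem}

The exponent is printed with the opposite sign in \cite{HZ}; the sign above is the one corresponding to Eq.~(\ref{model}). Define
\begin{equation}\label{defF}
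F=\int_l^uff^\top\pi\,\dd x,\qquad
\tau=\frac1{\sigma^2}\int_l^u\frac{\dd x}{\pi(x)},\qquad
\eps=\sqrt{\frac{\tau}{T}}.
\end{equation}
Since $\pi$ is continuous and positive, conditions i and ii say precisely that $F$ is finite and invertible. Also,
\begin{equation}\label{tau}
\tau\le\frac{(u-l)^2}{\sigma^2}\exp\Big(\frac{2}{\sigma^2}\int_l^u|\theta_0^\top f|\dd x\Big).
\end{equation}

\section{Main Results}\label{sec3}

\subsection{Maximum likelihood estimator}

Let $J_T=\int_0^Tf(X_t)f(X_t)^\top\dd t$. The log-likelihood with respect to $\PP^0$ is
\[
\ell_T(\theta)=\frac{\theta^\top}{\sigma^2}\int_0^Tf(X_t)(\dd X_t-\dd L_t+\dd R_t)-\frac{\theta^\top J_T\theta}{2\sigma^2}.
\]
When $J_T$ is invertible, its maximizer is
\begin{equation}\label{mle}
\hat\theta_T=J_T^{-1}\int_0^Tf(X_t)(\dd X_t-\dd L_t+\dd R_t)=\theta_0+\sigma J_T^{-1}\int_0^Tf(X_t)\dd W_t.
\end{equation}
Lemma~\ref{lemE} and the strong law for martingales give, as usual, $\hat\theta_T\to\theta_0$ almost surely for fixed $f$. Put $G_T=T^{-1}F^{-1/2}J_TF^{-1/2}$ and
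\[
U_T=\sigma^{-1}\sqrt T\,F^{1/2}(\hat\theta_T-\theta_0),\qquad Z_T=G_T^{1/2}U_T.
\]
Both statistics are set to zero when $J_T$ is singular. The first is normalized by the Fisher information and the second by the observed information.

\begin{thm}\label{thmU}
Under conditions i and ii, for all $p\ge1$ and $T>0$,
\[
\tv(U_T,\cN_p)\le C\sqrt{\frac{p\,\tau}{T}}.
\]
\end{thm}

For $p=1$ this contains the central limit theorem of \cite[Theorem 4]{HZ}. It removes the Lipschitz condition and gives the rate $T^{-1/2}$ in total variation. Our main result is that the observed information allows a much larger dimension.

\begin{thm}\label{thmZ}
Under conditions i and ii, for all $p\ge1$ and $T>0$,
\[
\tv(Z_T,\cN_p)\le C\log(2p)\sqrt{\frac{\tau}{T}}.
\]
\end{thm}

As $C$ is absolute, $p$, $f$ and $\theta_0$ may all depend on $T$. When $J_T$ is invertible, $|Z_T|^2=2(\ell_T(\hat\theta_T)-\ell_T(\theta_0))$. Lemma~\ref{lemRK} below shows that $J_T$ is singular with probability at most $C\eps$. This gives the following form of Wilks' theorem.

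\begin{cor}\label{corW}
Under conditions i and ii,
\[
\tv\Big(2\sup_\theta\big(\ell_T(\theta)-\ell_T(\theta_0)\big),\,\chi_p^2\Big)\le C\log(2p)\sqrt{\frac{\tau}{T}}.
\]
\end{cor}

\subsection{Least squares estimator}

The LSE minimizes $\theta^\top J_T\theta-2\theta^\top\int_0^Tf(X_t)(\dd X_t-\dd L_t+\dd R_t)$, which equals $-2\sigma^2\ell_T(\theta)$. It thus coincides with the MLE, as noted in \cite{HZ}, and all our results apply to it.

\subsection{Optimality of the bounds}

\begin{thm}\label{thmL}
Let $[l,u]=[0,1]$, $\sigma=1$, $x_0=0$ and $\theta_0=0$, so that $\tau=1$. There is an absolute constant $T_0$ such that, for all $p\ge1$ and $T\ge T_0$,
\begin{align*}
\sup_f\tv(U_T,\cN_p)&\ge c\min\big\{1,\sqrt{p/T}\big\},\\
\sup_f\tv(Z_T,\cN_p)&\ge c\min\big\{1,\log(2p)/\sqrt T\big\},
\end{align*}
where $f$ ranges over the systems satisfying conditions i and ii. Moreover, take
\begin{equation}\label{trig}
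\begin{aligned}
f_1(x)&=\sqrt2\cos(6\pi px),\\
f_{j+1}(x)&=\cos(2\pi jx)+f_1(x)\sin(2\pi jx),\qquad 1\le j<p.
\end{aligned}
\end{equation}
If $T\to\infty$ and $\log p/\sqrt T\to a\in[0,\infty)$, then the first coordinate of $Z_T$ converges in law to $\cN(-a/(4\pi),1)$.
\end{thm}

\section{Proofs of the Main Results}\label{sec4}

We may assume throughout that $\eps$ is smaller than a suitable absolute constant. We first reduce the statistics to functionals of a Brownian motion in the \emph{space} variable.

Let $s(x)=(\sigma^2\tau)^{-1}\int_l^x\dd y/\pi(y)$, which maps $[l,u]$ onto $[0,1]$. Put $Y=s(X)$ and $y_0=s(x_0)$, and let $\mu$ be the image of $\pi(x)\dd x$ under $s$. By the It\^o--Tanaka formula,
\[
\dd Y_t=\dd N_t+s'(l)\dd L_t-s'(u)\dd R_t,\qquad \dd N_t=\sigma s'(X_t)\dd W_t.
\]
So $Y$ is a time-changed reflected Brownian motion on $[0,1]$. Let $\Lambda_t(y)$ be its jointly continuous occupation density on $[0,1]$ for the clock $\langle N\rangle$. Writing $\mu(b)=\int b\,\dd\mu$, we have
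\begin{equation}\label{occ}
\int_0^tb(Y_r)\dd r=\tau\mu(b\Lambda_t),\qquad\text{and in particular}\qquad t=\tau\mu(\Lambda_t).
\end{equation}
Define $e:[0,1]\to\RR^p$ by $e(s(x))=\sigma\sqrt\tau\,\pi(x)F^{-1/2}f(x)$. Its coordinates are orthonormal in $L^2[0,1]$, and substitution gives
\begin{equation}\label{GM}
G_T=\eps^2\int_0^1ee^\top\Lambda_T\,\dd y,\qquad
M_T:=\frac{F^{-1/2}}{\sqrt T}\int_0^Tf(X_t)\dd W_t=\eps\int_0^Te(Y_t)\dd N_t.
\end{equation}
By Eq.~(\ref{mle}), $U_T=G_T^{-1}M_T$ and $Z_T=G_T^{-1/2}M_T$.

Let $c_0=1/200$. For continuous $\xi:[0,1]\to\mathbb C$ with $\|\xi\|_\infty<4c_0$, put
\[
\rho(\xi)=\sqrt{1-\mu(\xi^2)+\mu(\xi)^2}-\mu(\xi),\quad
h(\xi)=\rho(\xi)+\xi,\quad
G(\xi)=\int_0^1ee^\top h(\xi)^2\dd y.
\]
Then $\mu(h^2)=1$ and $\|G-I\|\le\|h^2-1\|_\infty\le1/10$. Thus $\rho$, $h$, $G^{-1}$ and $G^{-1/2}$ are holomorphic and bounded by $C$ on this ball. We use Cauchy's estimates repeatedly: a Banach space valued holomorphic function bounded by $\alpha$ on one of the balls of radius $4c_0$ or $3c_0$ has first and second derivatives bounded by $C\alpha$ on the ball whose radius is smaller by $c_0$.

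Let $\beta$ be a standard Brownian motion on $[0,1]$, and let $\zeta$ be independent of $\beta$ with law $\mu$. Put $\kappa=\frac12\int_0^1e\,\dd y+\int_{y_0}^\zeta e\,\dd y$. Bessel's inequality gives $|\kappa|\le3/2$. On $\{\eps\|\beta\|_\infty\le c_0\}$ define
\begin{equation}\label{star}
G^*=G(\eps\beta),\qquad M^*=\rho(\eps\beta)\int_0^1e\,\dd\beta+\eps\int_0^1e\beta\,\dd\beta+\eps\kappa,
\end{equation}
with It\^o integrals. Elsewhere put $(G^*,M^*)=(I,0)$.

\begin{lem}\label{lemRK}
We have $\tv\big((G_T,M_T),(G^*,M^*)\big)\le C\eps$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemRK}}.
Fix $z\in(0,1)$ and $r>0$. Let $\omega^{z,r}$ be the function $\sqrt{\Lambda_t(\cdot)}$ at the time $\inf\{t:\Lambda_t(z)>r^2\}$. Its law is unaffected by time changes of $Y$. Reflected Brownian motion is obtained from Brownian motion by deleting the time spent outside $[0,1]$. Hence the two Ray--Knight theorems \cite[Chapter XI, Section 2]{RY}, applied before and after the first visit to $z$, and the additivity of squared Bessel processes give the following description. Read from $z$ towards $0$ and towards $1$, $\omega^{z,r}$ consists of two independent Bessel processes started at $r$. Their dimension is $2$ between $z$ and $y_0$, and $0$ elsewhere.

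On positive paths of length $t$, the Bessel law of dimension $k$ has, by Girsanov's theorem, the density
\[
(\omega_t/\omega_0)^{(k-1)/2}\exp\Big(-\frac{(k-1)(k-3)}8\int_0^t\omega^{-2}\Big)
\]
with respect to Brownian motion. So on positive paths the density of $\omega^{z,r}$ with respect to the law of $r+\beta-\beta(z)$ is
\[
\mathcal L_z(\omega)=\frac{\omega(y_0)}{\sqrt{\omega(0)\omega(1)}}
\exp\Big(\frac12\int_{y_0\wedge z}^{y_0\vee z}\omega^{-2}-\frac38\int_0^1\omega^{-2}\Big).
\]
Let $\bar\beta=\beta-\mu(\beta)$. For measurable $\Phi\ge0$, Eq.~(\ref{occ}) yields
\begin{align*}
\EE\int_0^\infty\Phi(\sqrt{\Lambda_t},Y_t)\dd t
&=\tau\int\mu(\dd z)\int_0^\infty2r\,\EE\Phi(\omega^{z,r},z)\dd r\\
&\ge\tau\int\mu(\dd z)\,\EE\int_0^\infty
\big[2\omega(z)\mathcal L_z(\omega)\Phi(\omega,z)1_{\{\omega>0\}}\big]_{\omega=b+\bar\beta}\dd b.
\end{align*}
Multiply $\Phi$ by an arbitrary nonnegative function of $\tau\mu(\omega^2)$, which equals $t$ on the left. On the right substitute $t=\tau(b^2+\mu(\bar\beta^2))$, so that $\dd t=2\tau b\,\dd b$ and $b=\mu(\omega)$. For almost every $T$ we obtain, with $\omega=h(\eps\beta)/\eps$,
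\[
\EE\Phi(\sqrt{\Lambda_T},Y_T)\ge
\EE\Big[\Phi(\omega,\zeta)\frac{\omega(\zeta)}{\mu(\omega)}\mathcal L_\zeta(\omega);\ \eps\|\beta\|_\infty\le c_0\Big].
\]
If $\Phi$ is continuous with values in $[0,1]$, both sides are continuous in $T$, and the inequality holds for every $T$. The weight multiplying $\Phi$ is at least $1-C\eps\|\beta\|_\infty-C\eps^2$, and $\PP(\eps\|\beta\|_\infty>c_0)\le C\eps$. Thus $(\eps\sqrt{\Lambda_T},Y_T)$ is within $C\eps$ of $(h(\eps\beta),\zeta)$ in total variation, however the latter is defined on the exceptional event.

If $e$ is a step function, Tanaka's formula gives
\[
M_T=\frac\eps2\int_0^1e(y)\,\dd_y\Lambda_T(y)+\eps\int_{y_0}^{Y_T}e\,\dd y,
\]
where the first integral is a finite sum of increments. Replace $\eps^2\Lambda_T$ by $(\rho(\eps\beta)+\eps\beta)^2$ and $Y_T$ by $\zeta$. Since $\dd\beta^2=2\beta\dd\beta+\dd y$, we get Eq.~(\ref{star}). In general, approximate $e$ in $L^2$ by orthonormal step functions, keeping $Y$ and $\mu$ fixed. Both pairs (\ref{GM}) and (\ref{star}) converge in probability, and lower semicontinuity completes the proof.
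\hfill$\square$

\medskip
It remains to study $U^*=(G^*)^{-1}M^*$ and $Z^*=(G^*)^{-1/2}M^*$. We condition on $\zeta$, so that $\kappa$ is a fixed vector. All estimates below are uniform in $\zeta$.

Let $(Kv)(y)=\int_0^yv$. Let $\cD_0=\{1\}$, and for $j\ge1$ let $\cD_j$ consist of the $2^{j-1}$ normalized Haar functions with supports of length $2^{1-j}$. Put
\[
\nu=p/\eps,\qquad n=\lceil18\log_2\nu\rceil,\qquad
K_nv=\sum_{j\le n}\sum_{\psi\in\cD_j}\langle v,\psi\rangle K\psi.
\]
Then $K_nv$ is the linear interpolation of $Kv$ on the grid of mesh $2^{-n}$. Equivalently, $K_nv(y)=\langle v,\Pi_n1_{[0,y]}\rangle$, where $\Pi_n$ averages over the cells of this grid. Consequently
\begin{equation}\label{haar}
\begin{gathered}
\|(K-K_n)v\|_\infty\le2^{-n/2}|v|,\qquad\|e_i(K-K_n)\|_{\HS}\le2^{-n/2},\\
\|e_iK\|_{\HS},\ \|e_iK_n\|_{\HS}\le1,\qquad
r_n:=\sum_{j\le n}\sum_{\psi\in\cD_j}\psi K\psi\in[0,1].
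\end{gathered}
\end{equation}
Let $\chi_j=\sum_{\psi\in\cD_j}\pm\psi$, with independent uniform signs. The functions $K\psi$, $\psi\in\cD_j$, have nonoverlapping supports, so $\|K\chi_j\|_\infty\le2^{-j/2}$. For a linear map $B$ from a subspace of $C[0,1]$ containing them into a Hilbert space, this gives
\begin{equation}\label{sign}
\sum_{\psi\in\cD_j}|BK\psi|^2=\EE|BK\chi_j|^2\le2^{-j}\|B\|^2.
\end{equation}

Next we pass to finite dimension. Let $\cH\subset L^2[0,1]$ be a finite-dimensional space containing all $e_i$, $\psi$ and $e_iK\psi$, for $\psi$ of level at most $n$. Let $g=\sum_k(\int v_k\dd\beta)v_k$, where $(v_k)$ is an orthonormal basis of $\cH$. This is a standard normal vector in $\cH$; denote its law by $\gamma$ and its density by $\varphi$. Put
\[
q_i(g)=\langle e_iKg,g\rangle-\EE\langle e_iKg,g\rangle,\qquad
q_i^n(g)=\langle e_iK_ng,g\rangle-\langle e_i,r_n\rangle,
\]
and let $E:\RR^p\to L^2[0,1]$ be the isometry $Ea=a^\top e$. The conditional expectations of $\beta$, $\int e\,\dd\beta$ and $\int e\beta\,\dd\beta$ given $g$ are $Kg$, $E^\top g$ and $q(g)$. They converge to these variables, the first one uniformly, along an increasing sequence of spaces $\cH$ with dense union. So when we bound a total variation distance from above, or estimate the mean of a bounded continuous function, we may substitute them in Eq.~(\ref{star}), provided our bounds do not depend on $\cH$. We keep the names $U^*$ and $Z^*$.

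Both $q$ and $q^n$ are centered quadratic forms. Eq.~(\ref{haar}), Jensen's inequality and the Brownian modulus of continuity give
\begin{equation}\label{mom}
\begin{gathered}
\EE\|Kg\|_\infty^2\le C,\qquad \EE\big(|E^\top g|^2+|q|^2+\|Dq\|_{\HS}^2\big)\le Cp,\\
\EE\big(\|(K-K_n)g\|_\infty+|q-q^n|+\|D(q-q^n)\|_{\HS}\big)\le C\sqrt p\,2^{-n/3}.
\end{gathered}
\end{equation}
For $\xi$ in the complexified range of $K_n$ with $\|\xi\|_\infty<4c_0$, define
\[
V(\xi)=h(\xi)EG(\xi)^{-1/2},\qquad v(\xi)=G(\xi)^{-1/2}(\kappa-E^\top r_n).
\]
Both are holomorphic and bounded by $C$. Transposes are always taken without conjugation. Then $V^\top V=I$, and for real $\xi$ the map $V(\xi)$ is an isometry of $\RR^p$ into $\cH$.

\begin{lem}\label{lemR}
Let $\delta=\nu^{-3}$. There are a set $\cG$ with $\gamma(\cG^c)\le C\eps$ and a $\delta$-Lipschitz map $\cR:\cH\to\RR^p$ with $|\cR|\le\delta$ such that, on $\cG$,
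\[
Z^*=V(\xi)^\top g+\eps v(\xi)+\cR(g),\qquad\xi=\eps K_ng.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemR}}.
Let $\cG$ be the set where $\eps\|Kg\|_\infty\le c_0$, $|E^\top g|+|q|+\|Dq\|_{\HS}\le\nu$ and
\[
\|(K-K_n)g\|_\infty+|q-q^n|+\|D(q-q^n)\|_{\HS}\le\nu^{-5}.
\]
Eq.~(\ref{mom}) and Markov's inequality give $\gamma(\cG^c)\le C\eps$. Write $[a]=a(\eps Kg)-a(\eps K_ng)$. On $\cG$ the required remainder is
\[
\cR=[\rho G^{-1/2}]E^\top g+\eps[G^{-1/2}](q+\kappa)+\eps G(\xi)^{-1/2}(q-q^n).
\]
Measure functions on $\cG$ by the sum of their supremum and their Lipschitz constant. This norm is submultiplicative. Every quadratic map satisfies
\begin{equation}\label{quad}
q(g)-q(g')=\tfrac12\big(Dq(g)+Dq(g')\big)(g-g').
\end{equation}
Hence $E^\top g$ and $q$ have norm at most $C\nu$, and $q-q^n$ has norm at most $C\nu^{-5}$. With $\eta=\eps(K-K_n)g$ we have $[a]=\int_0^1Da(\xi+t\eta)[\eta]\dd t$, so both brackets have norm at most $C\nu^{-5}$. Thus $\cR$ has norm at most $C\nu^{-4}\le\delta$. Extend it to $\cH$ with the same Lipschitz constant by Kirszbraun's theorem, and project onto the ball of radius $\delta$.
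\hfill$\square$

\medskip
For $t>0$ define the compact convex set
\[
\cK_t=\Big\{\sum_{j\le n}\sum_{\psi\in\cD_j}b_\psi K\psi:\ b_\psi\in\RR,\ \sum_{\psi\in\cD_j}b_\psi^4\le t^42^j\text{ for all }j\le n\Big\}.
\]
Its elements satisfy $\|\xi\|_\infty\le t\sum_j2^{-j/4}\le7t$.

\begin{lem}\label{lemC}
Let $a(\xi)$, $\xi\in\cK_t$, be linear maps from $\cH$ into a Euclidean space, with $\|a(\xi)-a(\xi')\|_{\HS}\le\lambda\|\xi-\xi'\|_\infty$. Then
\[
\Big(\EE\sup_{\xi\in\cK_t}|a(\xi)g|^4\Big)^{1/4}\le C\big(\|a(0)\|_{\HS}+\lambda tn\big).
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemC}}.
The number of points of $\mathbb Z^d$ with $\ell^1$ norm at most $r$ is at most $x^{-r}\big(\frac{1+x}{1-x}\big)^d$ for any $x\in(0,1)$. Taking $x=r/(r+d)$ bounds its logarithm by $C\min(r,d)(1+|\log(r/d)|)$.

Fix an integer $k\ge0$. Round the coefficients of level $j$ towards zero, with mesh $t2^{j-k}$ if $j<k$ and mesh $t2^{(j-k)/3}$ if $j\ge k$. The total error in supremum norm is at most $Ct2^{-k/2}$. If $j<k$, the resulting integer vector has $\ell^1$ norm at most $2^k$, by H\"older's inequality. If $j\ge k$, its $\ell^1$ norm is at most the sum of the fourth powers of its entries, hence at most $2^{k-(j-k)/3}$. Apply the count with $d=2^j$ and sum over $j\le n$. The logarithm $H(r)$ of the covering number of $\cK_t$ at radius $r$ then satisfies
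\[
H(Ct2^{-k/2})\le C2^{\min(k,n)}\big(1+(k-n)_+\big).
\]
Therefore $\int_0^\infty\sqrt{H(r)}\,\dd r\le Ctn$.

The increments of the process $|a(\xi)g|$ have sub-Gaussian norm at most $C\lambda\|\xi-\xi'\|_\infty$. Dudley's inequality in tail form \cite[Section 8.1]{Ver} bounds the $L^4$ norm of the oscillation of such a process by $C\lambda(\int_0^\infty\sqrt H\,\dd r+\operatorname{diam}\cK_t)$. This proves the lemma.
\hfill$\square$

\medskip
We shall use the area formula in the following form. If $\Psi$ is a locally Lipschitz map into $\cH$, defined near a closed set $\mathcal A\subset\cH$, and $\Phi\ge0$, then
\begin{equation}\label{area}
\int_{\mathcal A}\Phi(\Psi(g))\,|\det D\Psi(g)|\,\dd g\ge\int_{\Psi(\mathcal A)}\Phi(y)\dd y,
\end{equation}
with equality when $\Psi$ is injective on $\mathcal A$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thmU}}.
We may assume $\eps\sqrt p\le1$. Compose $a_1=\rho G^{-1}-I$ and $a_2=G^{-1}$ with the radial retraction of $C[0,1]$ onto the ball of radius $c_0$. They become bounded $C$-Lipschitz maps on $C[0,1]$, with $a_1(0)=0$. Put
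\[
b(g)=a_1(\eps Kg)E^\top g+\eps a_2(\eps Kg)(q+\kappa),\qquad\Psi(g)=g+Eb(g).
\]
Then $U^*=E^\top\Psi(g)$ when $\eps\|Kg\|_\infty\le c_0$. For a fixed vector $x$, the derivative of $g\mapsto a_i(\eps Kg)x$ in a direction $k$ has length at most $C\eps|x|\|Kk\|_\infty$. Averaging the square over a standard normal $k$ shows that its Hilbert--Schmidt norm is at most $C\eps|x|$. Hence, almost everywhere,
\[
|b|+\|Db\|_{\HS}\le C\eps\Theta,\qquad
\Theta=1+|E^\top g|+\sqrt p\,\|Kg\|_\infty+|q|+\|Dq\|_{\HS}.
\]
By Eq.~(\ref{mom}), $\EE\Theta^2\le Cp$.

Let $\mathcal A=\{\eps\Theta\le c\}$, so that $\gamma(\mathcal A^c)\le C\eps\sqrt p$. For small $c$ we have $\eps\|Kg\|_\infty\le c_0$ and $\|Db\|_{\HS}\le1/2$ on $\mathcal A$. By Eq.~(\ref{quad}), $b$ is also $\frac12$-Lipschitz on $\mathcal A$, so $\Psi$ is injective there. Since $\log\det(I+B)\ge\tr B-\|B\|_{\HS}^2$ when $\|B\|_{\HS}\le1/2$, we have $\varphi(\Psi)|\det D\Psi|\ge\varphi\exp(-\Delta)$ on $\mathcal A$, where
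\[
\Delta=|\langle g,Eb\rangle-\operatorname{div}(Eb)|+|b|^2+\|Db\|_{\HS}^2.
\]
Gaussian integration by parts bounds the second moment of the first term by $\EE(|b|^2+\|Db\|_{\HS}^2)$. Thus $\EE\Delta\le C\eps\sqrt p$. The equality case of Eq.~(\ref{area}) gives
\[
\gamma(B)\ge\PP(g\in\mathcal A,\ \Psi(g)\in B)-\EE\Delta
\]
for all Borel sets $B\subset\cH$. Hence $\tv(U^*,\cN_p)\le C\eps\sqrt p$, and Lemma~\ref{lemRK} finishes the proof.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmZ}}.
Let $m=\lceil\log_2(2p)\rceil\le n$. We may assume that $\eps m$ is small. Since $n\le C(m+\log(1/\eps))$, the product $\eps n$ is then small as well, and $(\eps n)^2\le C\eps m$. Put $t=c_0/(7n)$ and $\cK=\cK_t$. By Lemma~\ref{lemC} and Cauchy's estimates, for $a$ holomorphic and real at real arguments,
\begin{equation}\label{chain}
\Big(\EE\sup_{\xi\in\cK}|a(\xi)g|^4\Big)^{1/4}\le C\sup_{\|\xi\|_\infty<3c_0}\|a(\xi)\|_{\HS},
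\end{equation}
where the right side runs over the complexified range of $K_n$.

\emph{Step 1: a rotation.} Define
\[
Q(\xi)=I-(E+V)(I+V^\top E)^{-1}(E+V)^\top+2VE^\top.
\]
As $\|V-E\|\le1/2$, this is holomorphic and bounded by $C$. Let $Q_0$ be the sum of the first two terms. The identity
\[
(E+V)^\top(E+V)=(I+V^\top E)+(I+V^\top E)^\top
\]
shows that $Q_0^\top Q_0=I$. Also $Q_0E=-V$, so $Q=Q_0(I-2EE^\top)$. Thus $QE=V$, and $Q$ is orthogonal on $\cH$ for real $\xi$. Moreover,
\begin{equation}\label{rank}
Q^\top k=k+B_0(\xi)E^\top k+B_1(\xi)E^\top(h(\xi)k),
\end{equation}
with $B_0,B_1$ holomorphic and bounded by $C$. In particular, $Q-I$ has rank at most $2p$.

On a neighbourhood of $\mathcal A=\{g:\eps K_ng\in\cK\}$ define
\[
\Psi(g)=Q(\xi)^\top g+E\big(\eps v(\xi)+\cR(g)\big),\qquad\xi=\eps K_ng.
\]
Lemma~\ref{lemR} gives $Z^*=E^\top\Psi(g)$ on $\mathcal A\cap\cG$. The equation $\Psi(g)=y$ is equivalent to
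\begin{equation}\label{inv}
g=Q(\xi)y-V(\xi)(\eps v(\xi)+z),\qquad\xi=\eps K_ng,\qquad z=\cR(g).
\end{equation}

\emph{Step 2: the image of $\Psi$ has nearly full measure.} Let $y$ have law $\gamma$, and put
\[
\Sigma_j(y)=\sup_{\xi\in\cK}\Big(\sum_{\psi\in\cD_j}\langle Q(\xi)y,\psi\rangle^4\Big)^{1/4}.
\]
Applying Eq.~(\ref{chain}) to each summand gives $\EE\Sigma_j\le C2^{j/4}$. As $\Sigma_j$ is $1$-Lipschitz, its variance is at most $1$ by the Gaussian Poincar\'e inequality. Also $|V(\eps v+z)|\le C\eps$ for $|z|\le\delta$. Since $t/\eps$ is large, Chebyshev's inequality shows that
\[
\Sigma_j(y)+C\eps\le(t/\eps)2^{j/4}\qquad\text{for all }j\le n,
\]
except with probability at most $C(\eps/t)^2\sum_j2^{-j/2}\le C\eps m$.

For such a $y$, define $g$ from $(\xi,z)$ by the first equation in (\ref{inv}). Then $(\xi,z)\mapsto(\eps K_ng,\cR(g))$ maps $\cK\times\{|z|\le\delta\}$ continuously into itself. Brouwer's theorem gives a solution of (\ref{inv}). Therefore
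\begin{equation}\label{onto}
\gamma(\Psi(\mathcal A))\ge1-C\eps m.
\end{equation}

\emph{Step 3: the Jacobian.} Let $g\in\mathcal A$ be a point of differentiability of $\cR$, and let $y=\Psi(g)$. Differentiating Eq.~(\ref{inv}) gives $Q\,D\Psi=I-A-A_1-A_2$, where
\[
Ak=\eps DQ(\xi)[K_nk]\,y,\quad
A_1k=-\eps D_\xi\{V(\eps v+z)\}[K_nk],\quad
A_2=-V\,D\cR(g).
\]
Let $S$ multiply $\psi\in\cD_j$, $j\le m$, by $2^{j/2}$, and let it equal $2^{m/2}I$ on the orthogonal complement of these functions in $\cH$. For any real matrix $B$, the inequality $\log x\le x-1$, applied to the squared singular values of $I-S^{-1}BS$, gives
\begin{equation}\label{det}
\log|\det(I-B)|\le-\tr B+\tfrac12\|S^{-1}BS\|_{\HS}^2.
\end{equation}

The terms $A_1$ and $A_2$ are negligible. By Eq.~(\ref{sign}), $\sum_{\psi\in\cD_j}|A_1\psi|^2\le C\eps^42^{-j}$. So $|\tr A_1|$ and $\|S^{-1}A_1S\|_{\HS}$ are at most $C\eps^2n\le C\eps$. The matrix $A_2$ has rank at most $p$ and norm at most $\delta$, and $\|S\|\le2\sqrt p$. So the same two quantities for $A_2$ are at most $2p\delta\le C\eps$.

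For the main term, $\|S^{-1}AS\|_{\HS}=\eps|a(\xi)y|$, where $a(\xi)$ is the column of operators
\[
a(\xi)=\big(2^{\min(j,m)/2}S^{-1}DQ(\xi)[K\psi]\big)_{j\le n,\ \psi\in\cD_j}.
\]
By the rank bound, for $\|\xi\|_\infty<4c_0$,
\[
\|S^{-1}(Q-I)\|_{\HS}^2\le\sum_{j\le m}2^{-j}|\cD_j|\,\|Q-I\|^2+2^{-m}\|Q-I\|_{\HS}^2\le Cm.
\]
Cauchy's estimate in Hilbert--Schmidt norm and Eq.~(\ref{sign}) now give, for $\|\xi\|_\infty<3c_0$,
\begin{equation}\label{abound}
\|a(\xi)\|_{\HS}^2\le Cm\sum_{j\le n}2^{\min(j,m)-j}\le Cm^2.
\end{equation}

Next, $\tr A=\eps\langle w(\xi),y\rangle$ with $w(\xi)=\sum_{j\le n}\sum_{\psi\in\cD_j}DQ^\top(\xi)[K\psi]\psi$. By Eq.~(\ref{rank}),
\[
DQ^\top[\eta]\psi=DB_0[\eta]E^\top\psi+DB_1[\eta]E^\top(h\psi)+B_1E^\top\big(\eta\psi+D\rho[\eta]\psi\big).
\]
With $\eta=K\psi$, the sum of the first two terms over $\cD_j$ is the mean over the signs of
\[
DB_0[K\chi_j]E^\top\chi_j+DB_1[K\chi_j]E^\top(h\chi_j).
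\]
The maps $E^\top$ and $k\mapsto E^\top(hk)$ have norm at most $C$ and rank at most $p$. So this mean has length at most $C2^{-j/2}\min(2^{j/2},\sqrt p)$, and the sum over $j$ is at most $Cm$. The third term, summed over all levels, equals
\[
B_1E^\top\Big(r_n+\sum_{j\le n}\sum_{\psi\in\cD_j}D\rho[K\psi]\psi\Big).
\]
It is bounded by $C$, by Eqs.~(\ref{haar}) and (\ref{sign}). Thus
\begin{equation}\label{wbound}
|w(\xi)|\le Cm\qquad\text{for }\|\xi\|_\infty<3c_0.
\end{equation}

\emph{Step 4: change of variables.} Orthogonality gives $|g|=|y-E(\eps v+z)|$. Together with Step 3, this shows that
\[
\log|\det D\Psi(g)|+\tfrac12(|g|^2-|y|^2)\le\Delta(y),
\]
where
\[
\Delta(y)=\sup_{\xi\in\cK}\Big\{\eps|\langle w(\xi),y\rangle|+\eps^2|a(\xi)y|^2+\eps|\langle Ev(\xi),y\rangle|\Big\}+\delta|E^\top y|+C\eps.
\]
Because of the supremum, $\Delta$ is a function of $y$ alone. Eqs.~(\ref{chain}), (\ref{abound}) and (\ref{wbound}) give $\int\Delta\,\dd\gamma\le C\eps m$. Almost everywhere on $\mathcal A$ we have
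\[
\varphi(g)\ge\varphi(\Psi(g))\exp(-\Delta(\Psi(g)))\,|\det D\Psi(g)|.
\]
Hence Eqs.~(\ref{area}) and (\ref{onto}) yield, for all Borel sets $B\subset\cH$,
\[
\PP(g\in\mathcal A,\ \Psi(g)\in B)\ge\int_{B\cap\Psi(\mathcal A)}\exp(-\Delta)\,\dd\gamma\ge\gamma(B)-C\eps m.
\]
Taking for $B$ the preimages under $E^\top$ gives $\tv(Z^*,\cN_p)\le C\eps m$. Lemma~\ref{lemRK} finishes the proof.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmL}}.
Now $\mu$ is Lebesgue measure and $\eps=T^{-1/2}$. All the systems below are orthonormal, so $e=f$. Let $p_0$ be a sufficiently large absolute constant.

\emph{a. The statistic $Z_T$ for $p\ge p_0$.} Take the system (\ref{trig}), for the moment with any $p$, and let $P=EE^\top$. Differentiation gives $DV(0)[\xi]=(I-P)\xi E$. Hence the first column of $V(\xi)$ is
\[
e_1+(I-P)(e_1\xi)+a(\xi),
\]
where $a(0)=0$ and $a$ is $Ct$-Lipschitz on $\cK_t$ when $7t\le c_0$. Choose $t=\eps^{3/4}$. Chebyshev's inequality gives $\PP(\eps K_ng\notin\cK_t)\le C\eps^2\sum_j2^{-j}$. Lemma~\ref{lemC} gives
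\[
\EE\sup_{\xi\in\cK_t}|\langle a(\xi),g\rangle|\le C\eps^{3/2}n\le C\eps+C\eps^{3/2}\log p.
\]
By Eq.~(\ref{haar}), the quadratic form $\langle(I-P)(e_1K_ng),g\rangle$ has variance at most $2$ and mean
\[
\langle e_1,r_n\rangle-\sum_{i=1}^p\langle e_1K_ne_i,e_i\rangle=-\sum_{i=1}^p\langle e_1Ke_i,e_i\rangle+O(1).
\]
Uniformly in $x$ and $j<p$, we have $Ke_1=O(1/p)$ and $Ke_{j+1}(x)=\sin(2\pi jx)/(2\pi j)+O(1/p)$. Also $\int_0^1e_1e_{j+1}\sin(2\pi jx)\dd x=1/2$. So the mean is $-\log p/(4\pi)+O(1)$.

Put $\lambda=\eps\log p/(4\pi)$. For bounded Lipschitz $\Phi$, Lemmas~\ref{lemRK} and \ref{lemR} now give
\[
|\EE\Phi(Z_{T,1})-\EE\Phi(\cN_1-\lambda)|\le C\eps\|\Phi\|_\infty+C\operatorname{Lip}(\Phi)(\eps+\sqrt\eps\,\lambda).
\]
This proves the last assertion of the theorem. For $\Phi(x)=\tanh(x/\max(1,\lambda))$ we have $\EE\Phi(\cN_1)=0$ and $\EE\Phi(\cN_1-\lambda)\le-c\min(1,\lambda)$. Thus
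\[
\tv(Z_T,\cN_p)\ge(c-C\sqrt\eps)\min(1,\lambda)-C\eps,
\]
which is the required bound when $p\ge p_0$ and $T\ge T_0$.

\emph{b. The statistic $U_T$ for $p\ge p_0$.} Let $e_1$ be the normalization of $(1-x)1_{(\eps^2,1]}(x)$. Let $e_2,\dots,e_p$ be normalized indicators of disjoint subintervals of $[0,\eps^2]$. We work directly with Eq.~(\ref{star}), in which $G^*$ is now diagonal. Here $O(r)$ denotes a variable with $L^2(\PP)$ norm at most $Cr$ on $\{\eps\|\beta\|_\infty\le c_0\}$.

We have $\int_0^1\beta\,\dd x=\int_0^1(1-x)\dd\beta$, and $h(\eps\beta)=1-\eps\int_0^1\beta\,\dd x+O(\eps^2)$ uniformly on $[0,\eps^2]$. It follows that $Z_1^*=\sqrt3\int_0^1\beta\,\dd x+O(\eps)$ and
\[
U_1^*=Z_1^*+O(\eps),\qquad
\max_{i\ge2}\big|(G_{ii}^*)^{-1/2}-1-\eps Z_1^*/\sqrt3\big|=O(\eps^2).
\]
Let $k=\min(p-1,\lfloor T\rfloor)$ and $\lambda=\eps\sqrt{k/3}\le1$. A prime denotes the coordinates $2,\dots,k+1$. Apply the proof of Theorem~\ref{thmZ} to $e_1,\dots,e_{k+1}$. We can then couple $(Z_1^*,Z^{*\prime})$ with a standard normal vector $(\eta,\eta')$ so that they agree outside an event of probability $C\eps\log k$. Put $H=|\eta'|-\sqrt k$. Where they agree,
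\[
U_1^*=\eta+O(\eps),\qquad |U^{*\prime}|-\sqrt k=H+\lambda\eta+\text{an error of $L^1$ norm at most }C\eps.
\]
The function $\Phi(y)=\sin(y_1)\sin(|y'|-\sqrt k)$ has $\EE\Phi(\cN_p)=0$. By independence,
\[
\EE[\sin\eta\,\sin(H+\lambda\eta)]=\EE[\cos H]\exp\big(-(1+\lambda^2)/2\big)\sinh\lambda.
\]
This is at least $c\lambda$ for large $k$, since $H$ converges in law to $\cN(0,1/2)$. With Lemma~\ref{lemRK} we obtain $\tv(U_T,\cN_p)\ge c\eps\sqrt k-C\eps\log k$. This suffices when $p_0$ and $T_0$ are large.

\emph{c. Both statistics for $p<p_0$.} It is enough to obtain a lower bound $c/\sqrt T$. Let $f_1=\sqrt2\,1_{[0,1/2]}$, and let the other functions be normalized indicators of disjoint subintervals of $(1/2,1]$. Then $G_T$ is diagonal, and it is invertible once $X$ has reached $1$. This fails with probability $O(1/T)$. Put $M=M_{T,1}$ and $H=G_{T,11}-1\in[-1,1]$. The first coordinates of $Z_T$ and $U_T$ are $M(1+H)^{-\alpha}$, with $\alpha=1/2$ and $\alpha=1$.

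It\^o's formula for a primitive of $b(x)=2\min(x,1-x)$ gives
\[
\sqrt T\,H=-T^{-1/2}\int_0^Tb(X_t)\dd W_t+O(T^{-1/2}).
\]
So $(M,\sqrt TH)$ has bounded moments of every order. By the martingale central limit theorem, it converges to a centered normal pair whose first component is standard and whose covariance is $\varrho=-\int_0^1f_1b\,\dd x=-\sqrt2/4$. Expanding the exponential martingale identity $\EE\exp(\mathrm iM+(1+H)/2)=1$ gives
\[
\EE\sin M=-\tfrac12\EE[H\sin M]+O(1/T).
\]
Since $\PP(|H|>1/2)=O(1/T)$, a further Taylor expansion gives
\begin{align*}
\sqrt T\,\EE\sin\big(M(1+H)^{-\alpha}\big)
&\longrightarrow-\frac\varrho2\EE[\cN_1\sin\cN_1]-\alpha\varrho\,\EE[\cN_1^2\cos\cN_1]\\
&=-\frac{\varrho}{2}\exp(-1/2)\ne0.
\end{align*}
As $\EE\sin\cN_1=0$, the proof is complete.
\hfill$\square$

\section{Examples}\label{sec5}

\begin{enumerate}[a.]
\item The function $f(x)=\sqrt x$ on $[0,3]$, used in the simulations of \cite{HZ}, is not Lipschitz and so lies outside the theorems there. Theorem~\ref{thmU} covers it with rate $T^{-1/2}$. It also covers discontinuous functions, and unbounded ones such as $x^{-\alpha}$ with $0<\alpha<1/2$.

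\item Let $f_1,\dots,f_p$ be the indicators of any partition of $[l,u]$ into intervals of positive length. If $T_j$ is the time spent in the $j$th interval, then
\[
Z_{T,j}=\sigma^{-1}\sqrt{T_j}\,(\hat\theta_{T,j}-\theta_{0,j}).
\]
Suppose that $\max_j|\theta_{0,j}|$ stays bounded and $\log p=o(\sqrt T)$. By Eq.~(\ref{tau}) and Theorem~\ref{thmZ}, these $p$ statistics can be coupled with independent standard normal variables so that all of them agree with probability tending to one. This holds even when $p\gg T$, so that most $T_j$ are close to zero.
\end{enumerate}

\section{Conclusion}\label{sec6}

For a diffusion with two reflecting barriers and square integrable drift functions, we have found the worst-case total variation error of the normal approximation to the MLE and the LSE. Its order is $\min(1,\sqrt{p/T})$ with the Fisher information and $\min(1,\log(2p)/\sqrt T)$ with the observed information. The upper bounds depend on the model only through $p$ and $\tau$.

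The results do not cover a single barrier, for which $\tau$ is infinite. We also do not know whether the factor $\log(2p)$ is needed for the scalar statistic in Corollary~\ref{corW}.

\end{document}
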